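# Bias of the Balance Heuristic and the Advantage of Discarding in Adaptive Multiple Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In Adaptive Multiple Importance Sampling (AMIS), discarding early samples is regarded as a cheap approximation to the balance heuristic. We show that it can be the more accurate method. For path integral adaptation of a control with $p$ parameters, we compute the leading bias of the balance heuristic, and the mean squared error of each re-weighting scheme, uniformly down to problems that admit a zero variance proposal. For such problems the relative mean squared error after $n$ samples is asymptotically $p(p+3)/n^2$ with the balance heuristic, $3.09\,p/n^2$ when the first 15% of the samples are discarded, and $p\log n/n^2$ when the discarding time maximizes the effective sample size. We determine how far from zero variance the advantage of discarding persists. Finally, we give a re-weighting of linear cost that removes the term of order $n^{-2}$.

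## 1 Introduction

Adaptive importance sampling estimates an integral $\psi$ while it improves the proposal distribution. The samples therefore come from many proposals, and a re-weighting scheme must combine them. The AMIS algorithm of Cornuet et al. [CMMR12] uses the balance heuristic [VG95], which weights every sample against the mixture of all proposals. Its cost is quadratic in the number of iterations.

For controlled diffusions, Thijssen and Kappen [TK18] proposed to discard the early samples instead. They drop either a fixed fraction, or the number that maximizes the Effective Sample Size (ESS). In their experiments, which are scored by ESS, optimized discarding is close to the balance heuristic, and discarding half of the samples is clearly worse.

Their setting has a special feature: there is an optimal control, and it gives estimates of zero variance. This suggests the question that we study. *Which re-weighting is the most accurate when the adaptation succeeds, so that the proposals come close to the optimal one?*

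Existing limit theorems do not decide this. Marin, Pudlo and Sedki [MPS19] prove consistency for a modified AMIS with growing batches, and Herold, Götz and Schug [HGS26] prove it for a streaming version with conditions on the mixture denominator. Portier and Delyon [PD18] prove a central limit theorem for flat weights. It does not cover the balance heuristic, and its limit degenerates at zero variance. Owen and Zhou [OZ19] compare deterministic weightings of unbiased estimates under an assumed decay of the variance, including the decay $1/k$ that we derive below. The balance heuristic, however, is biased under adaptation. Its asymptotic bias and variance were left undetermined in [CMMR12, Section 5], and we know of no later formula for the bias.

In this work we obtain that formula, and we answer the question. Let $p$ be the number of parameters, $\sigma^2$ the relative variance of one sample from the limiting proposal, and $\lambda=n\sigma^2$. The following asymptotic values hold uniformly in $\sigma$, including $\sigma=0$.

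| Re-weighting | $n^2\times$ relative mean squared error |
|---|---|
| balance heuristic | $\lambda+p(p+3)$ |
| discarding a fraction $\tau$ | $\dfrac{\lambda}{1-\tau}+\dfrac{p\log(1/\tau)}{(1-\tau)^3}$ |
| ESS-optimized discarding, or no discarding | $\lambda+p\log n$ |
| fitted proposal (Section 6) | $\lambda+o(1+\lambda)$ |

The term $p^2$ is the squared bias of the balance heuristic. For small $\lambda$, the scheme with the lowest ESS in [TK18], among those in the table, can thus beat both schemes with a higher ESS.

**Outline.** Section 2 defines the algorithm. Section 3 treats the balance heuristic and Section 4 treats discarding. We compare them in Section 5. Section 6 introduces the fitted proposal, and Section 7 gives examples. The longer proofs are in Appendix A.

## 2 Path integral AMIS

In this section we fix the proposals, the algorithm and the class of problems.

Let $Q$ be the law of an $m$-dimensional Brownian motion $(W_t)_{0\le t\le T}$ that drives a diffusion $X$. We identify a sample $X$ with its driving path. For a function $h>0$ of the path we want to compute $\psi=\mathbb E_Q[h]$. The zero variance proposal is given by $dP^\star/dQ=h/\psi$.

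Fix a bounded predictable $m\times p$ matrix process $\Phi_t$ and a compact convex set $\Theta\subset\mathbb R^p$. The proposal $P_\theta$ adds the drift $u_t=\Phi_t\theta$ to $W$. This includes the controls $u=Ag(t,X_t)$ of [TK18] with bounded $g$, where $\theta$ lists the entries of $A$. By Girsanov's theorem, $dP_\theta/dQ=e^{\ell_\theta}$ with

$$
\ell_\theta=\theta^\top s-\tfrac12\theta^\top H\theta,\qquad s=\int_0^T\Phi_t^\top dW_t,\qquad H=\int_0^T\Phi_t^\top\Phi_t\,dt. \tag{1}
$$

**Algorithm 1.** Choose $\theta_1\in\Theta$. At iteration $k=1,2,\dots$ do the following.

- **Generation.** Draw $X_k\sim P_{\theta_k}$.
- **Re-weighting.** Compute weighted values $y_{k,i}$ for $i\le k$.
- **Output.** Return $\hat\psi_k=\sum_{i\le k}y_{k,i}$.
- **Adaptation.** Make a measurable choice of
$$
\theta_{k+1}\in\arg\max_{\theta\in\Theta}\sum_{i\le k}y_{k,i}\,\ell_\theta(X_i). \tag{2}
$$

Eq. (2) is the path integral, or cross-entropy, adaptation of [TK18], restricted to $\Theta$. As there, the same weights serve for the output and for the adaptation. *Balance-AMIS* uses

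$$
y_{k,i}=\frac{h(X_i)}{\sum_{l\le k}e^{\ell_{\theta_l}(X_i)}}. \tag{3}
$$

*Discarding-AMIS* chooses a time $t_k\in\{0,\dots,k-1\}$ and uses

$$
y_{k,i}=\frac{\mathbf 1\{i>t_k\}}{k-t_k}\,w_i,\qquad w_i=h(X_i)e^{-\ell_{\theta_i}(X_i)}. \tag{4}
$$

The adaptation aims at the parameter that minimizes the Kullback–Leibler divergence from $P^\star$, which is

$$
\theta^\star=J^{-1}\mathbb E_{P^\star}[s],\qquad J=\mathbb E_{P^\star}[H].
$$

Write $\mathbb E_\circ$ for expectation under $P_{\theta^\star}$, and put

$$
R=\frac{dP^\star}{dP_{\theta^\star}},\qquad \sigma^2=\mathbb E_\circ(R-1)^2,\qquad \xi=s-H\theta^\star .
$$

So $\sigma=0$ exactly when the optimal control belongs to the parametrized class.

**Definition 1.** A class $\mathcal H$ of positive integrands is *regular* if there are constants $c>0$ and $K_q$ such that, for every $h\in\mathcal H$, the quantities above are well defined and

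1. $J\succeq cI$, and $\Theta$ contains the ball of radius $c$ around $\theta^\star$;
2. $\sigma\le1/c$, and $(\mathbb E_\circ|R-1|^q)^{1/q}\le K_q\sigma$ for all $q\ge2$.

A single bounded $h$ forms a regular class whenever $J$ is invertible and $\theta^\star$ is interior to $\Theta$. Example 10 gives a class in which $\sigma$ is arbitrarily small.

From now on $\Phi$, $\Theta$ and a regular class $\mathcal H$ are fixed. All limits are for $n\to\infty$, and **all error terms are uniform in $h\in\mathcal H$ and $\theta_1\in\Theta$**. We measure accuracy by

$$
\operatorname{Err}_n=n^2\,\mathbb E\big(\hat\psi_n/\psi-1\big)^2,\qquad\text{and write}\quad\lambda=n\sigma^2 .
$$

Independent sampling from $P_{\theta^\star}$ would give $\operatorname{Err}_n=\lambda$. The excess over $\lambda$ is therefore the price of adaptation.

## 3 Bias of balance-AMIS

In this section we show that balance-AMIS underestimates $\psi$. The reason is that later proposals are fitted to earlier samples, which makes the denominator in Eq. (3) too large at those samples. The size of the effect is governed by

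$$
p_{\rm eff}=\operatorname{tr}(J^{-1}V),\qquad V=\mathbb E_\circ[R^2\xi\xi^\top].
$$

This has the form of Takeuchi's effective number of parameters in model selection [Tak76].

**Theorem 2 (Bias).** *For balance-AMIS,*

$$
\mathbb E[\hat\psi_n]=\psi\Big(1-\frac{p_{\rm eff}}n+O(n^{-3/2}\log^2n)\Big).
$$

*Moreover $p_{\rm eff}>0$ and $p_{\rm eff}=p+O(\sigma)$.*

*Proof.* See Appendix A. ∎

Theorem 2 does not require $\sigma$ to be small. When $\sigma$ is of order $n^{-1/2}$ or less, the bias is as large as the fluctuations, and these are no longer Gaussian.

**Theorem 3 (Error of balance-AMIS).** *For balance-AMIS,*

$$
\operatorname{Err}_n=\big(\lambda+p(p+3)\big)(1+o(1)).
$$

*Along any sequence of integrands in $\mathcal H$ with $\lambda\to\lambda_0<\infty$,*

$$
n\big(\hat\psi_n/\psi-1\big)\ \xrightarrow{\ d\ }\ \sqrt{\lambda_0}\,Z_0-Z^\top(Z+Z'),
$$

*where $Z_0\in\mathbb R$ and $Z,Z'\in\mathbb R^p$ are independent standard Gaussians.*

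*Proof.* See Appendix A. ∎

**Remark 4.** Diagonalization shows that $Z^\top(Z+Z')$ has the law of $\frac{\sqrt2+1}2\chi_p^2-\frac{\sqrt2-1}2\tilde\chi_p^2$, with independent chi-squares. Its mean is $p$ and its variance is $3p$. Multiplying the output by $1+p/n$ centers the limit, and the same proof then gives $\operatorname{Err}_n=(\lambda+3p)(1+o(1))$.

## 4 AMIS with discarding

We first consider a deterministic discarding time. The estimate is then unbiased.

**Theorem 5 (Discarding a fixed fraction).** *Let $t_k=\lfloor\tau k\rfloor$. For $0<\tau<1$,*

$$
\operatorname{Err}_n=\Big(\frac\lambda{1-\tau}+p\,\kappa(\tau)\Big)\big(1+O(n^{-1/2})\big),\qquad \kappa(\tau)=\frac{\log(1/\tau)}{(1-\tau)^3}.
$$

*For $\tau=0$ we have $\operatorname{Err}_n=(\lambda+p\log n)(1+o(1))$.*

*Proof.* See Appendix A. ∎

Two factors $1-\tau$ in $\kappa$ come from the shorter average in the output. The third comes from the loss of samples in the adaptation.

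Next we consider *optimized discarding*, where $t_k$ is the smallest $t\in\{0,\dots,k-1\}$ that maximizes

$$
\widehat{\rm ESS}_k(t)=\Big(\sum_{t<i\le k}w_i\Big)^2\Big/\sum_{t<i\le k}w_i^2 . \tag{5}
$$

**Theorem 6 (Optimized discarding stops discarding).** *For optimized discarding, all moments of $\sup_kt_k$ are finite, uniformly over $\mathcal H$. Furthermore,*

$$
\operatorname{Err}_n=(\lambda+p\log n)(1+o(1)).
$$

*Proof.* See Appendix A. ∎

The ESS counts a sample with small relative error as almost one full sample, even if later samples are far more accurate. It therefore keeps the samples that produce the logarithm. A related stabilization of the deletion point was proved by Wang and Glynn [WG16] for the marginal standard error rule in steady-state simulation.

## 5 Discarding versus the balance heuristic

We can now locate the transition between the two methods.

**Corollary 7.** *Fix $0<\tau<1$, and put*

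$$
\Lambda(p,\tau)=p\,\frac{1-\tau}\tau\,\big(p+3-\kappa(\tau)\big).
$$

*Suppose that $\lambda\to\lambda_0\in[0,\infty]$. The ratio of the mean squared error of discarding a fraction $\tau$ to that of balance-AMIS converges. The limit is less than one if and only if $\lambda_0<\Lambda(p,\tau)$. In particular:*

1. *For $\lambda_0=0$, discarding 15% is better than the balance heuristic for every $p\ge1$, and discarding half is better for every $p\ge3$.*
2. *For every finite $\lambda_0$, the error of optimized discarding exceeds both errors by a factor of order $\log n$.*
3. *We have $\sup_\tau\Lambda(p,\tau)=p\,e^{p+2}-O(p^2)$.*

*Proof.* By Theorems 3 and 5 we must compare $\lambda_0/(1-\tau)+p\kappa(\tau)$ with $\lambda_0+p(p+3)$, which gives the threshold. For $\lambda_0=\infty$ the ratio tends to $1/(1-\tau)$. Item 1 follows from $\kappa(0.15)<3.09<4$ and $\kappa(1/2)=8\log2<6$. Item 2 follows from Theorem 6.

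For item 3, put $x=\log(1/\tau)$. Whenever $\Lambda>0$ we have $\Lambda\le p(p+3-x)e^x\le pe^{p+2}$. At $x=p+2$ we have $\kappa=(p+2)(1+O(\tau))$, so that $\Lambda=pe^{p+2}-O(p^2)$. ∎

Thus some fixed fraction beats the balance heuristic until $n\sigma^2$ is exponentially large in $p$. The gain is small near that threshold. It is a factor of order $p$ when $\lambda$ is at most of order $p$.

**Remark 8.** The ESS does not detect this ranking. Let $\sigma=0$. By the bounds in Appendix A, the retained weights of each scheme are asymptotically equal in mean square. The ESS divided by $n$ therefore tends in probability to $1$ for balance-AMIS and for optimized discarding, and to $1-\tau$ for a fixed fraction.

## 6 Re-weighting with a fitted proposal

In this section we show that the second term in each of the errors above can be avoided. Run any of the schemes above for $n$ iterations. Then fit a single proposal to the *unweighted* samples, and treat all samples as if they had been drawn from it:

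$$
\hat\theta_n\in\arg\max_{\theta\in\Theta}\sum_{i\le n}\ell_\theta(X_i),\qquad \tilde\psi_n=\frac1n\sum_{i\le n}h(X_i)\,e^{-\ell_{\hat\theta_n}(X_i)} .
$$

Replacing a known proposal by its maximum likelihood estimate is an idea of Henmi, Yoshida and Eguchi [HYE07], who used it for independent samples from one proposal. Here the fitted proposal stands in for the whole adaptive mixture. By Eq. (1), it suffices to store $h$, $s$ and $H$ for each path. With fixed-fraction discarding in the adaptation, the total cost is linear in $n$.

**Theorem 9.** *For each of the schemes in Theorems 3, 5 and 6,*

$$
\Big(\mathbb E\big(\tilde\psi_n/\psi-1\big)^2\Big)^{1/2}=\frac\sigma{\sqrt n}+O\Big(\frac{\sigma\log n}n+n^{-3/2}\Big).
$$

*Proof.* See Appendix A. ∎

So $\tilde\psi_n$ has $\operatorname{Err}_n=\lambda+o(1+\lambda)$. It is asymptotically at least as accurate as each earlier scheme, and strictly more accurate when $\lambda$ stays bounded.

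All our results concern fixed $p$, bounded basis functions and the adaptation in Eq. (2). For $\sigma=0$, other adaptation rules can converge much faster, see [KBCP99].

## 7 Examples

In both examples $X=W$ is a $p$-dimensional Brownian motion on $[0,1]$ and $\Phi=I$. The controls are then constant, and $H=J=I$.

**Example 10.** Let $h_\varepsilon=\exp(z^\top W_1+\varepsilon f(W))$, where $z$ is interior to $\Theta$ and $f$ is bounded and not almost surely constant. With $\beta=\operatorname{Cov}_{P_z}(f,W_1)$ we have $\theta^\star=z+\varepsilon\beta+O(\varepsilon^2)$ and, in every $L^q$,

$$
R-1=\varepsilon\big(f-\mathbb E_{P_z}f-\beta^\top(W_1-z)\big)+O(\varepsilon^2).
$$

The bracket is not almost surely zero, because $f$ is bounded and non-constant. Hence $\sigma$ is of order $\varepsilon$, and $\{h_\varepsilon:0\le\varepsilon\le\varepsilon_0\}$ is regular for small $\varepsilon_0$. For $\varepsilon=0$ the limits of $\operatorname{Err}_n$, rounded, are as follows.

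| $p$ | 1 | 3 | 12 | 100 |
|---|---|---|---|---|
| balance | 4 | 18 | 180 | 10300 |
| discarding half | 5.5 | 16.6 | 66.5 | 555 |
| discarding 15% | 3.1 | 9.3 | 37.1 | 309 |
| optimized discarding | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| fitted proposal | 0 | 0 | 0 | 0 |

**Example 11.** The benchmark of [TK18] is $h=\exp(-\frac12|W_1-z|^2)$. Suppose that $z/2$ is interior to $\Theta$. Then $\theta^\star=z/2$ and $R=2^{p/2}e^{-|\xi|^2/2}$, so

$$
\sigma^2=(4/3)^{p/2}-1,\qquad p_{\rm eff}=\tfrac p3\,(4/3)^{p/2}.
$$

For $p=3$, the bias of balance-AMIS is asymptotically $-1.54\,\psi/n$. Since $\sigma^2\approx0.54$ is fixed, $\lambda\to\infty$, and discarding half doubles the mean squared error. This agrees with the experiment in [TK18]. The ranking changes only for a class of controls that comes closer to the optimal one.

## A Proofs and definitions

We scale $h$ so that $\psi=1$. Constants $C$ may change from line to line, but do not depend on $h$, $\theta_1$ or the iteration. The symbol $O(a)$ denotes a quantity bounded by $Ca$. The symbol $O_L(a)$ denotes a random variable whose $L^q$ norm is at most $C_qa$ for every $q<\infty$. By Hölder's inequality, $O_L(a)O_L(b)=O_L(ab)$. In error terms, $\log k$ means $1+\log k$.

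Put $\rho=R-1$ and $\delta_k=\theta_k-\theta^\star$. Let $\mathbb B$ be a closed ball around $0$ that contains $\Theta-\Theta$. For $\delta\in\mathbb B$, define

$$
L_\delta=\frac{dP_{\theta^\star+\delta}}{dP_{\theta^\star}}=\exp\big(\delta^\top\xi-\tfrac12\delta^\top H\delta\big).
$$

Writing $\mathbb E_{i-1}$ for expectation given the first $i-1$ samples, we have $\mathbb E_{i-1}f(X_i)=\mathbb E_\circ[fL_{\delta_i}]$. Inside $\mathbb E_\circ$, the samples and parameters are always held fixed.

Under $P_{\theta^\star}$, the vector $\xi$ is the final value of a continuous martingale with bounded bracket $H$. It therefore has all exponential moments, with $\mathbb E_\circ\xi=0$ and $\mathbb E_\circ\xi\xi^\top=\mathbb E_\circ H$. We write $\Gamma$ for any function of the form $Ce^{C|\xi|}$. On $\mathbb B$, the functions $L_\delta^{\pm1}$ and their derivatives up to order three are bounded by $\Gamma$. The definition of $\theta^\star$ and Definition 1 give

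$$
\mathbb E_\circ\rho=0,\qquad \mathbb E_\circ[\rho\xi]=\mathbb E_\circ[R\xi]=0,\qquad \mathbb E_\circ[|\rho|^q\Gamma]\le C_q\sigma^q\quad(q\ge1). \tag{6}
$$

In particular, $V=J+O(\sigma)$, $\mathbb E_\circ[R^2H]=J+O(\sigma)$ and $\mathbb E_\circ[\rho L_\delta]=O(\sigma|\delta|^2)$.

We use two standard results [HH80, Chapters 2 and 3]. First, for martingale differences $d_i=O_L(r_i)$, the inequalities of Burkholder and Doob give

$$
\max_{j\le k}\Big|\sum_{i\le j}d_i\Big|=O_L\Big(\big(\textstyle\sum_{i\le k}r_i^2\big)^{1/2}\Big). \tag{7}
$$

Second, the row sums of a martingale difference array converge in law to $\mathcal N(0,\Sigma)$ if the summed conditional covariances converge in probability to the constant matrix $\Sigma$, and the summed fourth moments tend to zero.

Define

$$
N_k[f]=\frac1k\sum_{i\le k}\big(f(X_i)-\mathbb E_\circ[fL_{\delta_i}]\big).
$$

For a fixed $f$ with $|f|\le R\Gamma$ or $|f|\le\Gamma$, Eq. (7) gives $N_k[f]=O_L(k^{-1/2})$. If $f$ depends on the samples and $|f|\le aR\Gamma$, with $a$ possibly random, then

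$$
|N_k[f]|\le a\big(N_k[R\Gamma]+C\big)=a\big(C+O_L(k^{-1/2})\big). \tag{8}
$$

**Lemma 12.** *Let $F_k=\sum_iy_{k,i}\xi(X_i)$, $G_k=\sum_iy_{k,i}H(X_i)$ and $\Delta_k=|F_k|+|G_k-J|$. Then*

$$
|\delta_{k+1}|\le C\Delta_k,\qquad|\delta_{k+1}-J^{-1}F_k|\le C\Delta_k^2 .
$$

*Proof.* By Eq. (2), $\delta_{k+1}$ maximizes $\delta^\top F_k-\frac12\delta^\top G_k\delta$ over $\Theta-\theta^\star$. If $\Delta_k\le\min(c,c^2)/2$, then $G_k\succeq cI/2$ and $|G_k^{-1}F_k|\le c$. Hence $\delta_{k+1}=G_k^{-1}F_k$, and both bounds follow. For larger $\Delta_k$ they follow from the boundedness of $\Theta$. ∎

We will use the martingale differences

$$
\zeta_i=\rho(X_i)-\mathbb E_{i-1}\rho(X_i),\qquad \eta_i=(R\xi)(X_i)-\mathbb E_{i-1}(R\xi)(X_i).
$$

They satisfy $\zeta_i=O_L(\sigma)$ and $\eta_i=O_L(1)$. By Eq. (6),

$$
\mathbb E_{i-1}\zeta_i^2=\sigma^2\big(1+O(|\delta_i|)\big),\quad \mathbb E_{i-1}\zeta_i\eta_i=O(\sigma^2+\sigma|\delta_i|),\quad \mathbb E_{i-1}\eta_i\eta_i^\top=V+O(|\delta_i|). \tag{9}
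$$

Bars denote averages over the first $k$ indices, so that $\bar\eta_k=N_k[R\xi]$. Also put $a_k=\frac1k\sum_{l\le k}|\delta_l|$ and $b_k=\frac1k\sum_{l\le k}|\delta_l|^2$.

**Lemma 13.** *For balance-AMIS, $\delta_k=O_L(k^{-1/2})$ and $\delta_{k+1}=J^{-1}\bar\eta_k+O_L(k^{-1}\log k)$.*

*Proof.* For a probability measure $\mu$ on $\mathbb B$, let $L_\mu=\int L_\delta\,d\mu(\delta)$. Let $\mu_k$ be the empirical measure of $\delta_1,\dots,\delta_k$. Then $y_{k,i}=(R/L_{\mu_k})(X_i)/k$. Since $L_{\mu_k}$ is the average of the $L_{\delta_i}$, we have the exact identity

$$
\sum_{i\le k}y_{k,i}f(X_i)=\mathbb E_\circ[Rf]+N_k[Rf/L_{\mu_k}]. \tag{10}
$$

Below, $f$ is a coordinate of $\xi$ or $H$. Thus $\Delta_k\le C\max_f|N_k[Rf/L_{\mu_k}]|$.

We first derive a crude bound by a compactness argument over the denominators, of the kind also used in [HGS26]. For the Wasserstein distance $\mathsf d$ of order one,

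$$
1/L_\mu\le\Gamma,\qquad|1/L_\mu-1/L_\nu|\le\mathsf d(\mu,\nu)\,\Gamma .
$$

The probability measures on $\mathbb B$ are compact for $\mathsf d$, so they have a finite $\gamma$-net for every $\gamma>0$. Apply Eq. (7) at the net points and Eq. (8) to the difference. This gives $\Delta_k\le C\gamma+O_L(k^{-1/2})$, where only the last term has constants that depend on $\gamma$. Lemma 12 and Markov's inequality now yield

$$
\Pr(|\delta_k|>\gamma)\le C_{\gamma,q}\,k^{-q}\qquad\text{for all }\gamma>0,\ q\ge1. \tag{11}
$$

Next we linearize. Let $D=L_{\mu_k}-1$. Then

$$
\frac1{L_{\mu_k}}=1-D+\frac{D^2}{L_{\mu_k}},\qquad|D|\le a_k\Gamma,\qquad|D-\bar\delta_k^\top\xi|\le b_k\Gamma. \tag{12}
$$

Since $a_k^2\le b_k$, Eq. (8) gives

$$
\big|N_k[Rf/L_{\mu_k}]-N_k[Rf]+\bar\delta_k^\top N_k[Rf\xi]\big|\le b_k\big(C+O_L(k^{-1/2})\big). \tag{13}
$$

As $\bar\delta_k$ and $b_k$ are bounded, we obtain $|\delta_{k+1}|\le C_1b_k+O_L(k^{-1/2})$ for a constant $C_1$.

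Take $\gamma=1/(4C_1)$ and use $|\delta_l|^2\le\gamma|\delta_l|+C\mathbf 1\{|\delta_l|>\gamma\}$. By Eq. (11), the norms $\beta_k=\|\delta_k\|_q$ satisfy

$$
\beta_{k+1}\le\frac1{4k}\sum_{l\le k}\beta_l+C_qk^{-1/2}.
$$

If $\beta_l\le Kl^{-1/2}$ for $l\le k$, the right side is at most $(K/2+C_q)k^{-1/2}$. For $K\ge5C_q$ this is at most $K(k+1)^{-1/2}$. Induction proves the first claim.

It follows that $a_k=O_L(k^{-1/2})$ and $b_k=O_L(k^{-1}\log k)$. Eq. (13) now gives $\Delta_k=O_L(k^{-1/2})$ and $F_k=\bar\eta_k+O_L(k^{-1}\log k)$. The second claim follows from Lemma 12. ∎

Let $\alpha_{n,i}=\sum_{k=i}^{n-1}1/k$. Exchanging the order of summation gives

$$
\sum_{i\le n}\alpha_{n,i}=n-1,\qquad\sum_{i\le n}\alpha_{n,i}^2=\sum_{k,l<n}\frac1{\max(k,l)}=2n+O(\log n). \tag{14}
$$

The same harmonic sums occur in Atchadé's analysis of adaptive Markov chain samplers [Atc10]. Define

$$
Y_n=\sum_{i\le n}\zeta_i,\qquad A_n=(nJ)^{-1/2}\sum_{i\le n}\eta_i,\qquad B_n=(nJ)^{-1/2}\sum_{i\le n}\alpha_{n,i}\eta_i .
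$$

By Eq. (7), $Y_n=O_L(\sqrt\lambda)$ and $A_n,B_n=O_L(1)$.

**Lemma 14.** *For balance-AMIS,*

$$
n(\hat\psi_n-1)=Y_n-A_n^\top B_n+O_L(n^{-1/2}\log^2n).
$$

*Proof.* Eq. (10) with $f=1$ and Eq. (12), both with $k=n$, give

$$
\hat\psi_n-1=N_n[R]-N_n[RD]+N_n[RD^2/L_{\mu_n}].
$$

The first term equals $Y_n/n$.

For the second term, let $\varphi(\delta)=N_n[RL_\delta]$. Then

$$
N_n[RD]=\frac1n\sum_{l\le n}\big(\varphi(\delta_l)-\varphi(0)\big),\qquad\nabla\varphi(0)=\bar\eta_n .
$$

At each fixed $\delta$, the derivatives of $\varphi$ up to order three are $O_L(n^{-1/2})$, uniformly on $\mathbb B$. For $q>p$, Sobolev's inequality states that

$$
\sup_{\mathbb B}|\nabla^2\varphi|^q\le C_q\int_{\mathbb B}\big(|\nabla^2\varphi|^q+|\nabla^3\varphi|^q\big)\,d\delta .
$$

Taking expectations gives $\sup_{\mathbb B}|\nabla^2\varphi|=O_L(n^{-1/2})$. By Taylor's theorem and the bound on $b_n$,

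$$
N_n[RD]=\bar\delta_n^\top\bar\eta_n+O_L(n^{-3/2}\log n).
$$

For the third term, write $D^2/L_{\mu_n}=D^2-D^3/L_{\mu_n}$. By Eq. (12), this differs from $(\bar\delta_n^\top\xi)^2$ by at most $a_nb_n\Gamma$. So, by Eq. (8), the third term is

$$
\bar\delta_n^\top N_n[R\xi\xi^\top]\,\bar\delta_n+O_L(n^{-3/2}\log n)=O_L(n^{-3/2}\log n).
$$

Finally, averaging the expansion of Lemma 13 gives

$$
\bar\delta_n=\frac1nJ^{-1}\sum_{i\le n}\alpha_{n,i}\eta_i+O_L(n^{-1}\log^2n).
$$

Hence $n\bar\delta_n^\top\bar\eta_n=A_n^\top B_n+O_L(n^{-1/2}\log^2n)$. ∎

*Proof of Theorem 2.* We have $\mathbb EY_n=0$. Martingale differences are orthogonal, so Eqs. (9) and (14) and Lemma 13 give

$$
\mathbb E[A_n^\top B_n]=\frac1n\sum_{i\le n}\alpha_{n,i}\big(p_{\rm eff}+O(i^{-1/2})\big)=p_{\rm eff}+O(n^{-1/2}\log n).
$$

Now apply Lemma 14. The estimate $p_{\rm eff}=p+O(\sigma)$ follows from $V=J+O(\sigma)$. Since $R>0$, the equality $V=0$ would force $\xi=0$ almost surely. Then $H=0$ almost surely, contrary to $J\succeq cI$. Hence $p_{\rm eff}>0$. ∎

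*Proof of Theorem 3.* Suppose that $\lambda\to\lambda_0<\infty$. Then $\sigma=O(n^{-1/2})$ and $J^{-1/2}VJ^{-1/2}\to I$. We apply the martingale central limit theorem to $(Y_n,A_n,B_n)$.

By Eqs. (9) and (14), the summed conditional variance of $Y_n$ tends to $\lambda_0$ in $L^1$. The summed conditional covariance of $(A_n,B_n)$ tends in $L^1$ to

$$
\begin{pmatrix}I&I\\I&2I\end{pmatrix}.
$$

The cross terms between $Y_n$ and $(A_n,B_n)$ have $L^1$ norm at most

$$
Cn^{-1/2}\sum_{i\le n}(1+\alpha_{n,i})(\sigma^2+\sigma i^{-1/2})=O(\sqrt n\,\sigma^2+\sigma\log n)\to0 .
$$

The summed fourth moments are $O(n\sigma^4+n^{-1}\log^4n)\to0$. Therefore $(Y_n,A_n,B_n)$ converges in law to $(\sqrt{\lambda_0}Z_0,Z,Z+Z')$, and Lemma 14 gives the stated limit.

The variables $n(\hat\psi_n-1)$ are bounded in $L^4$, so their second moments converge as well:

$$
\operatorname{Err}_n\to\lambda_0+\mathbb E|Z|^4+\mathbb E(Z^\top Z')^2=\lambda_0+p(p+2)+p .
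$$

If instead $\lambda\to\infty$, then $\mathbb EY_n^2=\lambda(1+O(n^{-1/2}))$, while the other terms in Lemma 14 are $O_L(1)$. Hence $\operatorname{Err}_n/\lambda\to1$.

Every sequence of problems with $n\to\infty$ has a subsequence of one of these two types. This proves the uniform statement. ∎

*Proof of Theorem 5.* Here $w_i=(R/L_{\delta_i})(X_i)$. The sequences

$$
w_i-1,\qquad w_i\xi(X_i),\qquad w_iH(X_i)-J \tag{15}
$$

are martingale differences of size $O_L(1)$. Since $k-t_k\ge(1-\tau)k$, Eq. (7) gives $\Delta_k=O_L(k^{-1/2})$. By Lemma 12,

$$
\delta_k=O_L(k^{-1/2}),\qquad\delta_{k+1}=J^{-1}F_k+O_L(1/k).
$$

The conditional covariance of $w_i\xi(X_i)$ is $\mathbb E_\circ[R^2\xi\xi^\top/L_{\delta_i}]=V+O(|\delta_i|)$. By orthogonality,

$$
\mathbb E[\delta_{k+1}^\top J\delta_{k+1}]=\frac{p_{\rm eff}}{k-t_k}+O(k^{-3/2})=\frac p{(1-\tau)k}+O(\sigma/k+k^{-3/2}).
$$

The conditional variance of $w_k$ is $v(\delta_k)$, where $v(\delta)=\mathbb E_\circ[R^2/L_\delta]-1$. By Eq. (6),

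$$
v(0)=\sigma^2,\qquad\nabla v(0)=-\mathbb E_\circ[\rho^2\xi]=O(\sigma^2),\qquad\nabla^2v(0)=V+\mathbb E_\circ[R^2H]=2J+O(\sigma).
$$

The third derivatives of $v$ are bounded on $\mathbb B$. Taylor's theorem now gives

$$
\mathbb E(w_k-1)^2=\sigma^2+\frac p{(1-\tau)k}+O\big(\sigma^2k^{-1/2}+\sigma/k+k^{-3/2}\big). \tag{16}
$$

By orthogonality again,

$$
\operatorname{Err}_n=\Big(\frac n{n-t_n}\Big)^2\sum_{t_n<k\le n}\mathbb E(w_k-1)^2 .
$$

For $\tau>0$ this equals $\lambda/(1-\tau)+p\kappa(\tau)+O(\lambda n^{-1/2}+\sigma+n^{-1/2})$. For $\tau=0$ it equals $\lambda+p\log n+O(\lambda n^{-1/2}+\sigma\log n+1)$. Both claims follow from $\sigma\le(1+\lambda)n^{-1/2}$. ∎

*Proof of Theorem 6.* Let $S_j=\sum_{i\le j}w_i$ and $S'_j=\sum_{i\le j}w_i^2$. By Eq. (7), $S_k=k+O_L(\sqrt k)$ and $S'_k\le Ck+O_L(\sqrt k)$. So there is $c_1\in(0,1)$ such that $\widehat{\rm ESS}_k(0)\ge c_1k$, except on an event of probability $O(k^{-q})$ for every $q$.

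By Cauchy–Schwarz, $\widehat{\rm ESS}_k(t)\le k-t$. Hence $k-t_k\ge c_1k$ outside that event. As $k-t_k\ge1$ always, we get $1/(k-t_k)=O_L(1/k)$.

A sum over the retained samples is a difference of two partial sums. Applying Eq. (7) to the sequences in Eq. (15) therefore gives $\Delta_k=O_L(k^{-1/2})$, and so $\delta_k=O_L(k^{-1/2})$. Since $\mathbb E_{i-1}w_i^2=1+\sigma^2+O(|\delta_i|)$, it follows that $S'_j=(1+\sigma^2)j+O_L(\sqrt j)$.

Choose $\gamma\in(0,1)$ so small that $g=(1+\gamma)/(1-\gamma)$ satisfies $g^2<2-g(1-c_1)$. Let $\Omega_r$ be the event that, for all $j\ge r$,

$$
\Big|\frac{S_j}j-1\Big|\le\gamma,\qquad\Big|\frac{S'_j}{(1+\sigma^2)j}-1\Big|\le\gamma,\qquad t_j\le(1-c_1)j .
$$

A union bound gives $\Pr(\Omega_r^c)=O(r^{-q})$ for every $q$.

Suppose that on $\Omega_r$ we have $t=t_k\ge r\ge1$ for some $k$. Put $x=S_t/S_k$ and $x'=S'_t/S'_k$. The inequality $\widehat{\rm ESS}_k(t)\ge\widehat{\rm ESS}_k(0)$ reads $(1-x)^2\ge1-x'$, that is, $x'/x\ge2-x$. On $\Omega_r$, however, $x'/x\le g^2$ and $x\le g(1-c_1)$. This contradicts the choice of $\gamma$. Thus $t_\infty=\sup_kt_k$ satisfies $\Pr(t_\infty\ge r)=O(r^{-q})$ for every $q$, which is the first claim.

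Let $M_j$ be the partial sums of any sequence in Eq. (15), with $M_0=0$. Then

$$
|M_{t_k}|\le\sum_{j\ge1}|M_j|\mathbf 1\{t_\infty\ge j\}=O_L(1),
$$

by Cauchy–Schwarz and the tail bound. Consequently

$$
\frac{M_k-M_{t_k}}{k-t_k}=\frac{M_k}k+\frac{t_kM_k}{k(k-t_k)}-\frac{M_{t_k}}{k-t_k}=\frac{M_k}k+O_L(1/k).
$$

In particular $\delta_{k+1}=J^{-1}\frac1k\sum_{i\le k}w_i\xi(X_i)+O_L(1/k)$. The derivation of Eq. (16) therefore applies with $\tau=0$. We also have $n(\hat\psi_n-1)=\sum_{i\le n}(w_i-1)+O_L(1)$. So

$$
\operatorname{Err}_n^{1/2}=(\lambda+p\log n)^{1/2}(1+o(1))+O(1),
$$

and the second claim follows. ∎

*Proof of Theorem 9.* For each scheme we have shown that $\delta_k=O_L(k^{-1/2})$. Write $\bar f=\frac1n\sum_{i\le n}f(X_i)$. Then

$$
\bar f-\mathbb E_\circ f=N_n[f]+\frac1n\sum_{i\le n}\mathbb E_\circ[f(L_{\delta_i}-1)] .
$$

For fixed $f$, this is $O_L(n^{-1/2})$ if $|f|\le\Gamma$, and $O_L(\sigma n^{-1/2})$ if $|f|\le|\rho|\Gamma$. Hence

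$$
\bar\xi,\quad\bar H-\mathbb E_\circ H,\quad\overline{\xi\xi^\top}-\bar H\ =\ O_L(n^{-1/2}),\qquad\overline{\rho\xi}=O_L(\sigma n^{-1/2}).
$$

For a unit vector $z$, Cauchy–Schwarz and the boundedness of $H$ give

$$
c\le\mathbb E_\circ[R\,z^\top Hz]\le C\big(\mathbb E_\circ[z^\top Hz]\big)^{1/2}.
$$

So $\mathbb E_\circ H$ is uniformly positive definite, and the proof of Lemma 12 applies to $\hat\delta=\hat\theta_n-\theta^\star$ with $\mathbb E_\circ H$ in place of $J$. It shows that $\hat\delta=O_L(n^{-1/2})$, and that $\bar H\hat\delta=\bar\xi$ except on an event of probability $O(n^{-q})$ for every $q$.

Now split $\tilde\psi_n=\overline{1/L_{\hat\delta}}+\overline{\rho/L_{\hat\delta}}$. By Taylor's theorem,

$$
\overline{1/L_{\hat\delta}}=1-\hat\delta^\top(\bar\xi-\bar H\hat\delta)+\tfrac12\hat\delta^\top\big(\overline{\xi\xi^\top}-\bar H\big)\hat\delta+O(|\hat\delta|^3\bar\Gamma)=1+O_L(n^{-3/2}),
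$$

$$
\overline{\rho/L_{\hat\delta}}=\bar\rho-\hat\delta^\top\overline{\rho\xi}+O\big(|\hat\delta|^2\,\overline{|\rho|\Gamma}\big)=\bar\rho+O_L(\sigma/n).
$$

Since $\mathbb E_\circ[\rho L_\delta]=O(\sigma|\delta|^2)$, we have $\bar\rho=Y_n/n+O(\sigma b_n)=Y_n/n+O_L(\sigma n^{-1}\log n)$. Finally, Eq. (9) gives $\|Y_n\|_2=\sigma\sqrt n\,(1+O(n^{-1/2}))$, which completes the proof. ∎
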